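# The asymptotic minimax error of deterministic increment-based low-rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path of $m\times n$ matrices is given through its increments, and its best rank-$r$ approximation is to be tracked. The path has Frobenius length at most $L$, has $r$th singular value at least 1, and stays within distance $\delta$ of the rank-$r$ matrices. We consider all deterministic methods that store $N$ continuously updated real numbers, or store $N/2$ bits, or evaluate $N$ linear functionals of each increment. Let $r$ and $L$ be fixed, and let $m,n\to\infty$ with $N\ge r(m+n+r)$, $N/(mn)\to\nu<1$, and $\delta(mn)^{5/2}\to0$. We show that the smallest worst-case error is asymptotic to
$$\delta\,\sqrt{(1-\nu)/\nu}\;\sin\min(\sqrt\nu L,\pi/2).$$
For $\nu=0$ this is to be read as $\delta L$, and it is attained by the dynamical low-rank approximation of Koch and Lubich. In this regime, no method with $N=o(mn)$ improves on their approximation, even by a constant factor. For $\nu>0$ the optimum is approached by a stabilized variant.

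## 1. Introduction

When a large matrix changes in time, one would like to update a low-rank approximation from the changes alone, without keeping the matrix. Let $X(t)$ be the best approximation to $A(t)\in\mathbb R^{m\times n}$ in the manifold $\mathcal M_r$ of rank-$r$ matrices. The dynamical low-rank approximation of Koch and Lubich [14] solves
$$\dot Y=P(Y)\dot A,\qquad Y(0)=X(0),\tag{1.1}$$
where $P(Y)$ is the orthogonal projection onto the tangent space of $\mathcal M_r$ at $Y$. Suppose that
$$\sigma_r(A(t))\ge1,\qquad\|A(t)-X(t)\|\le\delta\le\tfrac1{16},\qquad\|\dot A(t)\|\le1\qquad(0\le t\le L).\tag{1.2}$$
The constants 1 are a normalization. If $\sigma_r\ge\rho$ and $\|\dot A\|\le\mu$ on $[0,T]$, then rescaling gives $L=\mu T/\rho$. By [14, Theorem 5.1],
$$\|Y(t)-X(t)\|\le16Le^{8L}\delta,\tag{1.3}$$
provided that the right-hand side is at most $1/8$.

We ask how much of this loss is inherent in working with increments. The competitors of (1.1) are the deterministic methods of *size* $N$. These store $N$ continuously updated real numbers, or store $N/2$ bits, or have unlimited memory but evaluate only $N$ linear functionals of each increment. They need not use tangent spaces or low-rank factors. The results are as follows.

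(a) The error of (1.1) is at most $\delta L+300\delta^2(1+L)^3$ if $\delta(1+L)^2\le1/600$ (Theorem 4.1).

(b) For fixed $r$ and $L$, every method of size $N=o(mn)$ has worst-case error at least $(1-o(1))\delta L$ as $\delta(mn)^{5/2}\to0$. For methods that use linear functionals, $\delta\to0$ suffices (Theorem 4.2). Thus the exponential in (1.3) can be removed for small $\delta$, but none of these methods can remove the factor $\mu T/\rho$ or lower its coefficient below 1.

(c) For $L\ge1$, $Cr(m+n)\le N\le mn/64$, and sufficiently small $\delta$, the minimax error has the order $\delta\min(L,\sqrt{mn/N})$, with absolute constants (Corollary 4.5).

(d) For fixed $r$ and $L$, let $m,n\to\infty$ with $N\ge r(m+n+r)$, $N/(mn)\to\nu<1$, and $\delta(mn)^{5/2}\to0$. Then the minimax error is asymptotic to $\delta Q(\nu,L)$ (Theorem 5.1), where
$$Q(\nu,L)=\sqrt{\frac{1-\nu}{\nu}}\;\sin\min\Big(\sqrt\nu L,\frac\pi2\Big),\qquad Q(0,L)=L.\tag{1.4}$$

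The lower bounds come from two paths that a given method cannot tell apart. They alternate between two moves. First, the paths are separated slightly in a direction that the method does not record. Then both receive the same increments, which turn a singular vector so that part of their difference becomes tangential. The normal part of the difference stays of size $\delta$, while the tangential part accumulates.

Some comments on earlier work are needed. Feppon and Lermusiaux [5] sharpened the analysis of [14] by computing the curvature of $\mathcal M_r$ and the derivative of the truncated singular value decomposition. Their bound still has an exponential factor that depends on the singular values. The projector-splitting integrator [16] and the rank-adaptive integrator [2] have error bounds independent of small singular values [12, 2]. Those bounds assume that the vector field is nearly tangent to the manifold, which does not follow from (1.2). Result (b) shows that some further assumption of this kind is necessary.

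The closest lower bounds come from compressed sensing and data streams. Cohen, Dahmen, and DeVore [3] showed that $\ell_2$ instance optimality with constant $C$ requires on the order of $M/C^2$ fixed linear measurements in dimension $M$. This corresponds to the term $\sqrt{mn/N}$ in (c). Ganguly [6] and Li, Nguyen, and Woodruff [15] reduced streaming algorithms to linear sketches, and Proposition 3.2 below is in that spirit. Their reductions use extremely long streams, and the equivalence can fail for constrained streams [10]. For matrices that arrive row by row, deterministic upper and lower bounds are given in [7, 11]. These results do not give the dependence on the length of a path that stays near $\mathcal M_r$, and we know of no earlier lower bound for that problem. The restriction to deterministic methods matters: random sketches of size $O(r(m+n))$ have expected error $O(\delta)$ when the path is independent of the sketch [18].

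Section 2 defines the methods, and section 3 contains preparatory results. Statements (a)–(c) are proved in section 4. Section 5 extends the stabilization of [14, section 6.2] and proves (d).

*Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius or Euclidean norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $e_i$ for coordinate vectors. We put $M=mn$ and $P^\perp(Y)=I-P(Y)$. The best rank-$r$ approximation to $A$ is $X(A)$. Throughout, $m>r$, $n>r+1$, and $N\ge1$ is an integer.

## 2. Increment-based methods

**2.1. Paths and methods.** Let $0<\delta\le1/16$. A polygon with vertices $A_0,\dots,A_J$ is *admissible* if its length is at most $L$ and every point $A$ on it satisfies $\sigma_r(A)\ge1$ and $\|A-X(A)\|\le\delta$. The number $J$ is arbitrary. Parametrized by arclength, such a polygon satisfies (1.2).

A *method* consists of a set $\mathcal Z$ of states and maps $\Phi_i,\Psi_i$, which act by
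$$z_0=\Phi_0(A_0),\qquad z_i=\Phi_i(z_{i-1},A_i-A_{i-1}),\qquad Y_i=\Psi_i(z_i)\in\mathbb R^{m\times n}.$$
The maps may depend on $m,n,r,L,\delta$. Their cost is not restricted, and neither is the rank of $Y_i$. The method has *size* $N$ if it is of one of the following types.

(i) $\mathcal Z=\mathbb R^N$, and $\Phi_i(z,\cdot)$ is continuous for all $i\ge1$ and all $z$.

(ii) $\mathcal Z$ has at most $2^{N/2}$ elements. The maps are arbitrary.

(iii) $\mathcal Z$ is arbitrary, but for $i\ge1$ the state $\Phi_i(z,\Delta)$ depends on $\Delta$ only through the values of $N$ linear functionals. Each functional may be chosen using $i$, $z$, and the preceding values.

The *error constant* of a method is the supremum of $\|Y_J-X(A_J)\|/\delta$ over all admissible polygons. Its infimum over all methods of size $N$ is denoted by $\mathcal E(N,L,\delta)$. Our lower bounds hold for all three types. Our upper bounds use type (i).

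**2.2. Examples.** Write $Y=USV^T$, where $U$ and $V$ have $r$ orthonormal columns, and put $P_U^\perp=I-UU^T$ and $P_V^\perp=I-VV^T$. By [14, Lemma 4.1 and Proposition 2.1], we have
$$P^\perp(Y)B=P_U^\perp BP_V^\perp,\tag{2.1}$$
and (1.1) is solved by
$$\dot S=U^T\dot AV,\qquad\dot U=P_U^\perp\dot AVS^{-1},\qquad\dot V=P_V^\perp\dot A^TUS^{-T}.\tag{2.2}$$
Take $(U,S,V)$ as the state and the time-one flow with $\dot A=\Delta$ as the update. This is a method of type (i) and size $r(m+n+r)$.

To define the update for all inputs, multiply the right-hand sides by a Lipschitz cutoff. It is to equal 1 if $\sigma_r(S)\ge1/2$ and $\|U\|_2,\|V\|_2\le1$, and to vanish if $\sigma_r(S)\le1/4$ or one of the two norms is at least 2. The flow is then global and continuous in $\Delta$. The cutoff is inactive in our upper bounds.

A step of the integrators in [16, 2] uses the increment only through a few products with thin matrices. With one step per increment and ranks at most $R$, they are of type (iii) and size $O(R(m+n))$. Any deterministic program that keeps at most $N/2$ bits between increments is of type (ii).

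## 3. Invisible increments and curvature bounds

We first show that many different increments lead to the same state. Let $G$ be a standard Gaussian vector in $\mathbb R^M$. We use three known theorems.

- *Gromov's waist theorem* [8], [13, Theorem 1.1]. If $N\le M$, every continuous map $\mathbb R^M\to\mathbb R^N$ has a level set $F$ with $\mathbb P(\operatorname{dist}(G,F)\le s)\ge\mathbb P(\|G_N\|\le s)$ for all $s>0$. Here $G_N$ is standard Gaussian in $\mathbb R^N$.
- *Talagrand's transportation inequality* [17], applied to the Gaussian measure conditioned on a closed set $F$. It gives $\mathbb E\operatorname{dist}(G,F)^2\le2\ln(1/\mathbb P(G\in F))$.
- *John's theorem* [9]. Every nonempty compact convex set in $\mathbb R^M$ contains a possibly degenerate ellipsoid whose dilation by the factor $M$ about its center contains the set.

**Lemma 3.1.** *Consider a method of type (i) or (ii) and size $N<M$. For all $i\ge1$, $z\in\mathcal Z$, and $\eta>0$, there is a set of increments of norm at most $12M\eta$ on which $\Phi_i(z,\cdot)$ is constant, and whose closed convex hull contains an $(M-N)$-dimensional ball of radius $\eta/(4M^{3/2})$.*

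*Proof.* (a) Replacing the map by $x\mapsto\Phi_i(z,\eta x)$, we may take $\eta=1$. Some level set $F$ satisfies
$$\mathbb E\operatorname{dist}(G,F)^2\le N.$$
For type (i) this follows from the waist theorem. For type (ii), the closure of some level set has Gaussian measure at least $2^{-N/2}$, and Talagrand's inequality applies.

(b) By the triangle inequality, $\operatorname{dist}(0,F)\le\sqrt M+\sqrt N$. Hence $F$ contains a point $x_0$ with $\|x_0\|<2\sqrt M$. Let $F'=\{x\in F:\|x\|\le12M\}$.

If $\|x\|\le5M$, every point of $F$ that is at least as close to $x$ as $x_0$ is lies in $F'$. Thus $\operatorname{dist}(x,F')=\operatorname{dist}(x,F)$. If $\|x\|>5M$, then $\operatorname{dist}(x,F')\le2\|x\|$. Since $\mathbb E\|G\|^4\le3M^2$, we obtain
$$\mathbb E\operatorname{dist}(G,F')^2\le N+\frac{4\,\mathbb E\|G\|^4}{25M^2}\le N+\frac12.$$

(c) Apply John's theorem to the closed convex hull of $F'$, and let $\ell$ be the $(M-N)$th largest semiaxis of the ellipsoid. Then $F'$ lies within distance $M\ell$ of an affine subspace of codimension $N+1$. The mean square distance from $G$ to such a subspace is at least $N+1$. Therefore
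$$M\ell\ge\sqrt{N+1}-\sqrt{N+\tfrac12}\ge\frac1{4\sqrt M},$$
and the ellipsoid contains the required ball. ∎

The next result turns these balls into short paths. The point is that the final state does not depend on $C$.

**Proposition 3.2.** *Let a method of size $N<M$ be in a given state after a given number of steps, and let $b,\tau>0$. There are a state $z'$, a number of further steps, and a self-adjoint operator $\Pi$ on $\mathbb R^{m\times n}$ with*
$$0\le\Pi\le I,\qquad\operatorname{tr}\Pi\le N,$$
*such that the following holds. For every $C$ with $\|C\|\le b$, some sequence of that many increments leads to $z'$ and has these properties:*

- *its sum is within distance $\tau$ of $(I-\Pi)C$;*
- *all its partial sums have norm at most $b+\tau$;*
- *its total length is at most $\Lambda b$.*

*Here $\Lambda=96M^{5/2}$ for types (i) and (ii), and $\Lambda=1$ for type (iii).*

*Proof.* (a) For type (iii), consider the functionals that are chosen when all returned values are zero. Let $I-\Pi$ be the orthogonal projection onto their common kernel, and use the single increment $(I-\Pi)C$.

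(b) For the other types we use $p$ pairs of increments, with $p$ large. Put
$$\eta=4M^{3/2}b/p,\qquad R=12M\eta=48M^{5/2}b/p.$$
For the $l$th pair, Lemma 3.1 gives a set $F_l$ of increments of norm at most $R$ that all lead to the same next state. Its closed convex hull contains $c_l+\{y\in W_l:\|y\|\le b/p\}$, where $W_l$ is a subspace of codimension $N$ and $\|c_l\|\le R$.

The pair consists of an element $x_l\in F_l$ followed by $-c_l$. The resulting state does not depend on the choice of $x_l$. Hence all $F_l,c_l,W_l$ and the final state can be fixed before $C$ is known. The total length is at most $2pR=\Lambda b$. With the orthogonal projections $P_{W_l}$, define
$$I-\Pi=\frac1p\sum_{l=1}^pP_{W_l}.$$

(c) Given $C$, put $y_l=P_{W_l}C/p$ and $\xi_l=\sum_{i\le l}(x_i-c_i-y_i)$. We choose the $x_l$ by the greedy form of Maurey's approximation argument for convex hulls (cf. [1]). Since $c_l+y_l$ lies in the closed convex hull of $F_l$, some $x_l\in F_l$ satisfies
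$$2\langle\xi_{l-1},x_l-c_l-y_l\rangle\le R^2.$$
Moreover, $\|x_l-c_l-y_l\|\le2R$, and so $\|\xi_l\|^2\le5lR^2$.

The sum of all increments is $(I-\Pi)C+\xi_p$. Every partial sum has norm at most $b+(\sqrt{5p}+1)R$. It remains to take $p$ so large that $(\sqrt{5p}+1)R\le\tau$. ∎

We also need two facts about the geometry of $\mathcal M_r$.

**Lemma 3.3.** *Let $\sigma_r(A)\ge1$, $Y\in\mathcal M_r$, and $H=A-Y$ with $\|H\|\le1/16$. Then $X=X(A)$ satisfies*
$$\|X-Y-P(Y)H\|=\|A-X-P^\perp(Y)H\|\le32\|H\|^2.$$

*Proof.* The two matrices on the left are negatives of each other. We have $\|A-X\|\le\|H\|$, and hence $\|X-Y\|\le2\|H\|\le1/8$. For $\sigma_r(X)\ge1$ and $\|X-Y\|\le1/8$, [14, Lemma 4.2] states that
$$\|(P(Y)-P(X))B\|\le8\|X-Y\|\,\|B\|_2,\qquad\|P^\perp(Y)(X-Y)\|\le4\|X-Y\|^2.$$
Since $P(X)(A-X)=0$,
$$X-Y-P(Y)H=P^\perp(Y)(X-Y)-(P(Y)-P(X))(A-X).$$
Each term on the right has norm at most $16\|H\|^2$. ∎

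Let $P'_\xi$ denote the derivative of $P(\cdot)$ at $Y$ in the tangent direction $\xi$. It is self-adjoint and depends linearly on $\xi$. The first part of the next lemma is the known curvature bound; see [5].

**Lemma 3.4.** *For tangent matrices $\xi,\zeta$ at $Y$, the matrix $P'_\xi\zeta$ is normal to $\mathcal M_r$, has rank at most $2r$, and satisfies*
$$\|P'_\xi\zeta\|\le\|\xi\|\,\|\zeta\|/\sigma_r(Y).$$
*Let $A(t)$ and $Y(t)\in\mathcal M_r$ be differentiable, and put $H=A-Y$ and $a=\|P(Y)H\|$. Wherever $a>0$,*
$$\dot a=\langle\zeta,\dot A-\dot Y\rangle+\langle P'_{\dot Y}\zeta,H\rangle\qquad\text{with }\zeta=P(Y)H/a.\tag{3.1}$$

*Proof.* Differentiate (2.1), using (2.2) with $\xi$ in place of $\dot A$. Since $P_U^\perp\zeta P_V^\perp=0$, this gives
$$P'_\xi\zeta=(P_U^\perp\xi V)S^{-1}(U^T\zeta P_V^\perp)+(P_U^\perp\zeta V)S^{-1}(U^T\xi P_V^\perp).$$
The first assertions follow, the bound by the Cauchy–Schwarz inequality. For (3.1), differentiate $a^2=\langle PH,H\rangle$ and use $\dot P=\dot PP+P\dot P$. ∎

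## 4. Approximation properties

**4.1. The error of the dynamical low-rank approximation.** We begin with the bound against which other methods will be measured. As in [14, Theorem 5.2], the exponential disappears because the error feeds back only quadratically. Here the derivative of $A-X$ need not be small.

**Theorem 4.1.** *Let $A(t)$ be continuous and piecewise continuously differentiable, and assume (1.2) with $\delta(1+L)^2\le1/600$. Then the solution of (1.1) exists on $[0,L]$, and*
$$\|Y(t)-X(t)\|\le\delta L+300\,\delta^2(1+L)^3.$$

*Proof.* Put $K=3\delta(1+L)$, so that $K\le1/200$ and $32K^2\le\delta/2$. Initially $\|H\|\le\delta$ and $a=0$. As long as $\|H\|\le K$, we have $\sigma_r(Y)\ge1-K$, and Lemma 3.3 gives $\|P^\perp(Y)H\|\le\delta+32K^2$.

The first term in (3.1) vanishes by (1.1). The second involves only the normal part of $H$. Hence
$$a(t)\le L\,\frac{\delta+32K^2}{1-K}\le2\delta L,\qquad\|H(t)\|\le2\delta(1+L)<K.$$
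Thus $\|H\|$ never reaches $K$. The solution stays in a compact subset of $\mathcal M_r$ and exists on $[0,L]$. By Lemma 3.3 again,
$$\|Y-X\|\le a+32K^2\le\delta L+3\delta KL+32K^2(1+L),$$
which implies the stated bound. ∎

**4.2. A lower bound for all methods.** When $N$ is small compared with $mn/(1+L^2)$, the leading term $\delta L$ is essentially the best possible.

**Theorem 4.2.** *For all $L,\varepsilon>0$ there is $c=c(L,\varepsilon)>0$ such that, for $\delta\le c\,(mn)^{-5/2}$, every method of size $N$ has error constant at least*
$$\frac{L-\gamma}{1+\gamma}-\varepsilon,\qquad\text{where}\quad\gamma=2\sqrt{\frac{N(1+L^2)}{m(n-r-1)}}.$$
*For methods of type (iii), the condition $\delta\le c$ is sufficient.*

The proof uses two lemmas. They contain a parameter $\nu$, which is zero in this section and positive in section 5. Fix $0\le\nu<1$, $0<L'<L$, and an integer $k\ge1$. With $Q$ from (1.4), put
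$$q=Q(\nu,L'),\qquad h=\sqrt{\frac{1+q^2}{k}},\qquad b=\frac h{\sqrt{1-\nu}},\qquad a_j=\sqrt{\max(jh^2-1,0)}.$$
Thus $a_0=0$ and $a_k=q$.

We let a unit vector $v\in\mathbb R^n$ pursue a point $d$ that moves by orthogonal steps. Start with $v_0=e_r$ and $d_0=0$. For $j=1,\dots,k$, choose any unit vector
$$\theta_j\perp e_1,\dots,e_{r-1},v_{j-1},d_{j-1},\tag{4.1}$$
and put $d_j=d_{j-1}+\sqrt{1-\nu}\,h\theta_j$. Then turn $v$ along a great circle from $v_{j-1}$ toward $d_j$ until $\langle d_j,v\rangle=a_j$. Call the endpoint $v_j$ and the traversed set the $j$th *arc*. The zeroth arc is $\{v_0\}$.

**Lemma 4.3.** *The construction is well defined, and the total length of the arcs is at most $L'$. For $v$ on the $j$th arc,*
$$jh^2-\langle d_j,v\rangle^2\le1+h^2.\tag{4.2}$$

*Proof.* By induction, $\|d_j\|^2=(1-\nu)jh^2$ and $\langle d_j,v_{j-1}\rangle=a_{j-1}$. If $a_j=0$, no turning is needed. Otherwise $\|d_j\|^2=(1-\nu)(1+a_j^2)$. Since $\nu q^2\le1-\nu$, we have
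$$\|d_j\|^2-s^2\ge1-\nu-\nu s^2\ge0\qquad\text{for }0\le s\le a_j.$$
The value $a_j$ is therefore reached. The $j$th arc has length $\int_{a_{j-1}}^{a_j}(\|d_j\|^2-s^2)^{-1/2}\,ds$, and the total length is at most
$$\int_0^q\frac{ds}{\sqrt{1-\nu-\nu s^2}}\le L'$$
by (1.4). On the $j$th arc with $j\ge1$, we have $\langle d_j,v\rangle^2\ge a_{j-1}^2\ge(j-1)h^2-1$. This gives (4.2). ∎

Now fix a method of size $N<M$ and a number $\kappa\ge1$. Put
$$\lambda=\sqrt{L/L'}>1,\qquad\beta=\frac{\delta}{\kappa+3b},\qquad Y_v=\lambda\Big(\sum_{i<r}e_ie_i^T+e_rv^T\Big).$$
For nonzero $v\perp e_1,\dots,e_{r-1}$ with $\|v\|\le1$, we have $Y_v\in\mathcal M_r$ and $\sigma_r(Y_v)=\lambda\|v\|$. By (2.1), every matrix $wv^T$ is tangent at $Y_v$.

We start the method at $A_0=Y_{v_0}$ and run $k$ rounds. Round $j$ has two parts.

1. Apply Proposition 3.2 to the current state, with radius $\beta b$ and tolerance $\beta b/k$. Call the operator $\Pi_j$, and feed the method one of the sequences of increments provided by the proposition.
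2. Feed the method the increments of $Y_v$ as $v$ runs through a polygon inscribed in the $j$th arc. This polygon depends only on the arc and on $\lambda$, and is so fine that $\lambda\|v\|\ge(1+\lambda)/2$ on it.

Neither the state nor the step count at the end of a round depends on which sequences were used in the first parts. Consequently,
$$\Pi_j\text{ is determined by }\theta_1,\dots,\theta_{j-1}.\tag{4.3}$$

**Lemma 4.4.** *Suppose that for some $\theta_1,\dots,\theta_k$, some unit vector $w\in\mathbb R^m$, and some matrices $C_j$ with $\|C_j\|\le b$, the sums $D_j=\sum_{l\le j}(I-\Pi_l)C_l$ satisfy*
$$\operatorname{dist}(D_j,\mathbb R\,wv^T)\le\kappa\qquad\text{for all $j$ and all $v$ on the $j$th arc.}\tag{4.4}$$
*If $\Lambda\delta\le c_0$, where $c_0>0$ depends only on $L,L',\nu,k$, then the error constant of the method is at least*
$$\frac{\langle D_k,wv_k^T\rangle-2b}{\kappa+3b}.$$

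*Proof.* (a) Construct two polygons $A^\pm$ by using, in round $j$, the increments that Proposition 3.2 assigns to $\pm\beta C_j$. Every point of $A^\pm$ has the form
$$A=Y_v+\beta H,\qquad\|H\mp D_j\|\le2b,$$
for some $j$, where $v$ is a positive multiple of a point on the $j$th arc. In the second part of round $j$, the deviation $\|H\mp D_j\|$ is in fact at most $jb/k\le b$. In the first part of round $j+1$, we have $v=v_j$, and the deviation is at most $jb/k+b+b/k\le2b$.

In particular $\|H\|\le(k+2)b$. Since $\beta\le\delta\le c_0$, a sufficiently small $c_0$ ensures
$$\sigma_r(A)\ge1,\qquad\beta\|H\|\le\tfrac1{16},\qquad32\beta\|H\|^2\le b,\qquad\lambda L'+k\Lambda\beta b\le L.$$
The last inequality bounds the length of the polygons. By (4.4) and Lemma 3.3,
$$\|A-X(A)\|\le\beta\|P^\perp(Y_v)H\|+\beta b\le\beta(\kappa+3b)=\delta.$$
Both polygons are therefore admissible.

(b) At the endpoints, $v=v_k$ and $\|H\mp D_k\|\le b$. By Lemma 3.3, the best approximations $X^\pm$ to the endpoints satisfy
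$$\|X^+-X^-\|\ge\langle X^+-X^-,wv_k^T\rangle\ge2\beta\big(\langle D_k,wv_k^T\rangle-2b\big).$$
The method returns the same matrix for both polygons. On one of them its error is at least $\|X^+-X^-\|/2$. ∎

We find suitable $w$ and $\theta_j$ by a random choice on a finite probability space. Let $w$ have independent, equally likely entries $\pm m^{-1/2}$. Given $\theta_1,\dots,\theta_{j-1}$, fix orthonormal vectors $f_1,\dots,f_{n'}$ that satisfy the orthogonality conditions in (4.1). Put $\theta_j=(n')^{-1/2}\sum_l\pm f_l$, with new independent signs, and let
$$Z_j=w\theta_j^T,\qquad\nu_j=\langle\Pi_jZ_j,Z_j\rangle.$$
Given $\theta_1,\dots,\theta_{j-1}$, the coefficients of $Z_j$ in the orthonormal system $e_if_l^T$ are centered and uncorrelated, with variance $1/(mn')$. By (4.3),
$$\mathbb E(\nu_j\mid\theta_1,\dots,\theta_{j-1})\le\frac{\operatorname{tr}\Pi_j}{mn'}\le\frac N{mn'}.\tag{4.5}$$

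*Proof of Theorem 4.2.* We may assume $\gamma<L$, which implies $N<M$. Take
$$\nu=0,\qquad n'=n-r-1,\qquad\kappa=1+h+\gamma,\qquad C_j=hZ_j.$$
Then $b=h$, $q=L'$, and
$$D_j=wd_j^T-\Gamma_j,\qquad\Gamma_j=h\sum_{l\le j}\Pi_lZ_l.$$
By (4.3), $\Gamma_j$ is a martingale for the filtration generated by $w,\theta_1,\dots,\theta_j$. Since $\|\Pi_jZ_j\|^2\le\nu_j$, Doob's $L^2$ inequality [4] and (4.5) give
$$\mathbb E\max_{j\le k}\|\Gamma_j\|^2\le4\,\mathbb E\|\Gamma_k\|^2\le\frac{4kh^2N}{mn'}\le\gamma^2.$$
Choose an outcome with $\max_j\|\Gamma_j\|\le\gamma$. Then (4.2) implies (4.4), and $\langle D_k,wv_k^T\rangle\ge L'-\gamma$. By Lemma 4.4, the error constant is at least
$$\frac{L'-\gamma-2h}{1+\gamma+4h}.$$
As $L'\to L$ and $k\to\infty$, this tends to $(L-\gamma)/(1+\gamma)$, uniformly for $0\le\gamma\le L$. Hence $L'$ and $k$, and with them $c_0$, can be chosen in terms of $L$ and $\varepsilon$ alone. ∎

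**4.3. Size versus accuracy.** Up to an absolute factor, it is optimal to use either (1.1) or a fixed linear sketch. For the sketch we need the restricted isometry theorem for random projections [19, Theorem 2.3]. For every $0<\varepsilon<1$ there is $C_\varepsilon$ such that, if $C_\varepsilon r(m+n)\le N'\le M$, some orthogonal projection $\Pi$ of rank $N'$ on $\mathbb R^{m\times n}$ satisfies
$$\Big|\|\Pi B\|^2-\frac{N'}M\|B\|^2\Big|\le\varepsilon\frac{N'}M\|B\|^2\qquad\text{whenever }\operatorname{rank}B\le4r.\tag{4.6}$$

**Corollary 4.5.** *There is an absolute constant $C$ with the following property. Let $L\ge1$, $Cr(m+n)\le N\le mn/64$, and $\delta\le c(L)(mn)^{-5/2}$ with a sufficiently small $c(L)>0$. Then*
$$\frac1{20}\min\Big(L,\sqrt{\frac{mn}N}\Big)\le\mathcal E(N,L,\delta)\le3\min\Big(L,\sqrt{\frac{mn}N}\Big).$$

*Proof.* For $C\ge4$ we have $n-r-1\ge n/2$. Thus $\gamma\le4L\sqrt{N/M}\le L/2$, and
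$$\frac{L-\gamma}{1+\gamma}\ge\frac1{10}\min\big(L,\sqrt{M/N}\big).$$
Theorem 4.2 with $\varepsilon=1/20$ gives the lower bound. Theorem 4.1 gives $\mathcal E\le3L$.

For the other upper bound, take (4.6) with $N'=N$ and $\varepsilon=1/2$. Store the $N$ coordinates of $\Pi A$, and return a matrix $Y$ of rank at most $r$ with $\|\Pi(Y-A)\|\le\delta$. Such a matrix exists, since $X=X(A)$ is one. Then $\|\Pi(Y-X)\|\le2\delta$, and (4.6) yields $\|Y-X\|\le2\delta\sqrt{2M/N}$. ∎

## 5. Stabilization and the exact minimax error

We now determine the constant when the size is a fixed fraction of $mn$.

**Theorem 5.1.** *Fix $r\ge1$, $L>0$, and $0\le\nu_*<1$. Let $m,n\to\infty$ with*
$$N\ge r(m+n+r),\qquad\frac N{mn}\to\nu_*,\qquad\delta(mn)^{5/2}\to0.$$
*Then $\mathcal E(N,L,\delta)\to Q(\nu_*,L)$.*

**5.1. Proof of the lower bound.** (a) Fix $\nu\in(\nu_*,1)$, $L'<L$, and $k$. Use the construction of section 4.2 with $\kappa=1+h$ and $n'=n-r-k$. This time choose the vectors $f_l$ orthogonal to $e_1,\dots,e_r$ and to all earlier $\theta_i$. This implies (4.1), because $v_{j-1}$ and $d_{j-1}$ lie in the span of $\theta_0:=e_r,\theta_1,\dots,\theta_{j-1}$. Put $Z_0=w\theta_0^T$. All estimates below are uniform over the methods.

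Let $T$ be a symmetric $s\times s$ matrix with $0\le T\le I$, and let $x$ be a normalized vector of independent signs. Then
$$\operatorname{Var}(x^TTx)=2s^{-2}\sum_{i\ne l}T_{il}^2\le2/s.$$
Condition on $\theta_1,\dots,\theta_{j-1}$. For fixed $w$, the quantity $\nu_j$ is such a quadratic form in the signs of $\theta_j$. Its average over those signs is such a form in $w$. The conditional variance of $\nu_j$ is therefore at most $2/n'+2/m$. By (4.5) and Chebyshev's inequality, the event that $\nu_j\le\nu$ for all $j$ has probability tending to 1.

(b) Define
$$c_j=\frac{\sqrt{1-\nu}\,h}{1-\min(\nu_j,\nu)}\le b,\qquad C_j=c_jZ_j,\qquad B_j=(I-\Pi_j)C_j.$$
Since $(I-\Pi_j)^2\le I-\Pi_j$, on the event from (a) we have
$$\langle B_j,Z_j\rangle=\sqrt{1-\nu}\,h,\qquad\|B_j\|^2\le c_j^2(1-\nu_j)\le h^2.\tag{5.1}$$
If a matrix $B$ is determined by $w,\theta_1,\dots,\theta_{j-1}$, then $\mathbb E\langle Z_j,B\rangle^2\le\mathbb E\|B\|^2/n'$. Apply this to $B_l$ and $(I-\Pi_j)B_l$ for $1\le l<j$, and to $(I-\Pi_j)Z_l$ for $0\le l<j$. As $c_j\le b$, it follows that
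$$\langle Z_j,B_l\rangle,\qquad\langle B_j,B_l\rangle,\qquad\langle B_j,Z_l\rangle$$
tend to zero in probability.

(c) Since $k$ is fixed, we can choose outcomes for which (5.1) holds and all these inner products are $o(1)$. For such outcomes,
$$\|D_j\|^2\le jh^2+o(1),\qquad\langle D_j,wv^T\rangle=\langle d_j,v\rangle+o(1),$$
uniformly for unit vectors $v$ in the span of $\theta_0,\dots,\theta_j$. On the $j$th arc, (4.2) now gives
$$\operatorname{dist}(D_j,\mathbb R\,wv^T)^2=\|D_j\|^2-\langle D_j,wv^T\rangle^2\le1+h^2+o(1).$$
Thus (4.4) eventually holds, and Lemma 4.4 yields
$$\liminf\mathcal E(N,L,\delta)\ge\frac{Q(\nu,L')-2b}{1+h+3b}.$$
Let $k\to\infty$, then $L'\to L$ and $\nu\to\nu_*$. The function $Q$ is continuous, also at $\nu=0$, and the lower bound follows. ∎

**5.2. A stabilized method.** For $\nu_*=0$, the upper bound is Theorem 4.1. Let now $\nu=\nu_*>0$.

The stabilization in [14, section 6.2] adds $\alpha P(Y)(A-Y)$ to the right-hand side of (1.1), which requires all of $A$. We replace the residual by its sketch $\Pi(A-Y)$. We also use this sketch to estimate the curvature term in the derivative of the best approximation [14, 5]. With $t$ the arclength and $\xi=P(Y)\dot A$, the method is
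$$\dot Y=P(Y)\Big(\dot A+\big(P'_\xi+\alpha(t)I\big)\Pi(A-Y)\Big),\qquad Y(0)=X(0).\tag{5.2}$$
For a fixed angle $0<\varphi<\pi/2$, we choose
$$\alpha(t)=\nu^{-1/2}\tan\min(\sqrt\nu\,t,\varphi).$$
The operator $\Pi$ is an orthogonal projection of rank $N'=N-r(m+n+r)-1$.

The state consists of $U,S,V$, the coordinates of $\Pi A$, and $t$. The factors obey (2.2), with $\dot A$ replaced by the matrix to which $P(Y)$ is applied in (5.2). When an edge with increment $\Delta$ is parametrized over $[0,1]$, $\dot A$ becomes $\Delta$ and $\alpha$ becomes $\alpha\|\Delta\|$. After the cutoff of section 2.2, the vector field is continuous in $\Delta$, and locally Lipschitz with linear growth in the state. Hence (5.2) defines a method of type (i) and size $N$.

Since $N'/M\to\nu>0$ and $r$ is fixed, we can satisfy (4.6) with $\varepsilon\to0$. Polarization gives
$$\langle\Pi B,C\rangle=\nu\langle B,C\rangle+o(1)\|B\|\,\|C\|,\tag{5.3}$$
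uniformly for matrices $B,C$ of rank at most $2r$.

**5.3. Proof of the upper bound.** (a) Let $y$ solve
$$\dot y=-\nu\alpha y+\sqrt{(1-\nu)(1+\nu\alpha^2)},\qquad y(0)=0,$$
and put $q_*=\sqrt{(1-\nu)/\nu}$. Substitution shows that $y(t)=q_*\sin(\sqrt\nu\,t)$ while $\sqrt\nu\,t\le\varphi$. Afterwards the coefficients are constant, and $y$ increases toward $q_*/\sin\varphi$.

(b) We use $H,a,\zeta$ from Lemma 3.4 and argue as long as
$$\|H\|\le(2+q_*/\sin\varphi)\,\delta.\tag{5.4}$$
The remainder terms below are uniform over admissible polygons. We have $\sigma_r(Y)\ge1-O(\delta)$. The operator $P(Y)P'_\xi$ is the adjoint of $P'_\xi P(Y)$, so Lemma 3.4 bounds its norm by $1+O(\delta)$. It follows that $\dot Y=\xi+O(\delta)$.

Put $\omega=P'_\xi\zeta$. Then $\omega\perp\zeta$ and $\|\omega\|\le1+O(\delta)$, and both $\omega$ and $\zeta$ have rank at most $2r$. Inserting (5.2) into (3.1) gives
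$$\dot a=\langle g,H\rangle+O(\delta^2),\qquad g=(I-\Pi)\omega-\alpha\Pi\zeta.$$
The two terms of $g$ are orthogonal. By (5.3),
$$\langle g,\zeta\rangle=-\nu\alpha+o(1),\qquad\|g\|^2\le1-\nu+\nu\alpha^2+o(1).$$
The component of $g$ orthogonal to $\zeta$ therefore has squared norm at most $(1-\nu)(1+\nu\alpha^2)+o(1)$.

We have $H=a\zeta+P^\perp(Y)H$, and $\|P^\perp(Y)H\|\le\delta+O(\delta^2)$ by Lemma 3.3. Wherever $a>0$, we conclude that
$$\dot a\le-\nu\alpha a+\delta\sqrt{(1-\nu)(1+\nu\alpha^2)}+o(\delta).$$
Since $a(0)=0$ and $y,\alpha\ge0$, comparison gives $a(t)\le\delta y(t)+o(\delta)$.

(c) It follows that $\|H\|\le(1+y+o(1))\delta$. For large $m$ and $n$, inequality (5.4) thus remains strict, and the solution exists along the whole polygon. Lemma 3.3 and the monotonicity of $y$ give
$$\|Y-X\|\le\delta y(L)+o(\delta).$$
If $\sqrt\nu L<\pi/2$, choose $\varphi=\sqrt\nu L$, so that $y(L)=Q(\nu,L)$. Otherwise $Q(\nu,L)=q_*$ and $y(L)\le q_*/\sin\varphi$, and we let $\varphi\to\pi/2$ after taking the limit in $m$ and $n$. In both cases $\limsup\mathcal E\le Q(\nu,L)$. This completes the proof of Theorem 5.1. ∎

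## 6. Conclusions and outlook

In the regime of Theorem 5.1, the dynamical low-rank approximation has asymptotically the smallest worst-case error among all deterministic increment-based methods of size $o(mn)$. Its drift from the best approximation, at the rate $\mu/\rho$ times the bound on the best-approximation error, is caused by the limited information that such methods retain. Reducing the error by a fixed percentage requires a size proportional to $mn$, and (1.4) gives the exact gain. The method (5.2) serves to identify this gain. We do not claim that it is computationally efficient.

Several questions remain. For types (i) and (ii), the lower bounds require $\delta$ to be small compared with $(mn)^{-5/2}$, and we do not know the optimal range. We have shown that (1.4) is attainable only for type (i). Theorem 4.1 is limited to $L=O(\delta^{-1/2})$. Finally, the paths in the lower bounds change direction many times, and the minimax error under bounds on higher derivatives of $A$ is not determined here.
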